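\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Continuity estimates for quasiconvex functions]{Dimension-free continuity estimates for quasiconvex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rabier characterized, through their lower level sets, the quasiconvex functions on a Baire topological vector space that are continuous on a residual set. We show that on a Banach space his condition is equivalent to a two-sided form of Ekeland's principle: if $f$ has oscillation $M$, every ball of radius greater than $3M/L$ contains a point $x$ such that $|f(y)-f(x)|\le L\|y-x\|$ for all $y$. In a Hilbert space, countably many such functions have a common point of this kind in every ball of radius greater than $2\sum M_i/L_i$, and this bound is optimal. We also obtain a sharp oscillation estimate in normed spaces and a criterion for dense continuity in arbitrary topological vector spaces.
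\end{abstract}
\maketitle

\section{Introduction}

A real-valued function $f$ on a real vector space $X$ is called quasiconvex when all the sets
\[
F_\alpha:=\{x\in X:f(x)<\alpha\},\qquad F'_\alpha:=\{x\in X:f(x)\le\alpha\}
\]
are convex. On $\mathbb R^N$ such a function is differentiable almost everywhere (Crouzeix \cite{Cr}), whereas on an infinite dimensional topological vector space (tvs) it may have no point of continuity. The main theorem of Rabier \cite[Corollary 5.3]{Ra1} says that, on a Baire tvs, the discontinuities of $f$ form a set of first category exactly when
\begin{equation}\tag{R}\label{R}
\text{for every }\alpha\in\mathbb R,\quad \Int F'_\alpha=\emptyset\ \Longrightarrow\ F_\alpha\text{ is nowhere dense}.
\end{equation}
This condition holds for all upper or lower semicontinuous quasiconvex functions, and for all quasiconvex functions on $\mathbb R^N$.

More is known in special spaces. The set of discontinuities is $\sigma$-porous in $\mathbb R^N$ (\cite{BW}, \cite{Ra1}) and, under \eqref{R}, it is Haar null in separable reflexive spaces \cite{Ra2}. In separable Banach spaces, Rabier \cite{Ra2} also proved dense Hadamard differentiability when \eqref{R} holds and one critical level set is nowhere dense. Zaj\'{\i}\v{c}ek \cite{Za} and Ti\v{s}er and Zaj\'{\i}\v{c}ek \cite{TZ} obtained differentiability results outside $\Gamma$-null sets. These theorems are qualitative: they do not provide a modulus of continuity independent of the function and of the space.

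Our purpose is to show that \eqref{R} alone provides such a modulus, and a linear one. For a function $f$ on a normed space, write $\osc_Sf:=\sup_Sf-\inf_Sf$, $\osc f:=\osc_Xf$ and
\[
\Lambda_L(f):=\{x\in X:\ |f(y)-f(x)|\le L\|y-x\|\text{ for all }y\in X\}\qquad(L>0).
\]
The first main result (Theorem \ref{banach} and Corollary \ref{equiv}) is that a bounded quasiconvex function on an arbitrary Banach space satisfies \eqref{R} if and only if, for all $L>0$,
\begin{equation}\label{main1}
\Lambda_L(f)\text{ meets every ball of radius }r>3\,\frac{\osc f}{L}.
\end{equation}
Unbounded functions are covered by passing to $\arctan f$ or to a truncation. The second main result (Theorem \ref{hilbert}) concerns countably many bounded quasiconvex functions $f_i$ satisfying \eqref{R} on a Hilbert space:
\begin{equation}\label{main2}
\bigcap_i\Lambda_{L_i}(f_i)\text{ meets every ball of radius }r>2\sum_i\frac{\osc f_i}{L_i}.
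\end{equation}
The bound in \eqref{main2} is optimal in every dimension and for all values of $\osc f_i$ and $L_i$. To our knowledge, both estimates are new even in $\mathbb R^N$, $N\ge2$.

Two classical results put them in perspective. Ekeland's principle \cite{Ek} yields the one-sided inequality $f(y)\ge f(x)-L\|y-x\|$ for any bounded lower semicontinuous function. Without quasiconvexity, the two-sided inequality may fail at every point, even for a continuous function on $\mathbb R$. Next, the plank theorems of Bang \cite{Bang} and Ball \cite{Ball} are sharp quantitative forms of the fact that countably many hyperplanes cannot cover a ball. Estimate \eqref{main2} stands in the same relation to Rabier's theorem.

The proof of \eqref{main1} consists in sliding a cone under the graph of $f$ along a suitable ray. In its last admissible position, the opposite cone lies above the graph. As in \cite{Cr} and \cite{Ra2}, a ball contained in a level set is what controls $f$ near the ray. A narrow band of levels escapes this argument and is treated by iteration. For \eqref{main2} we borrow from Bang the idea of maximizing a quadratic expression; other developments of that idea can be found in \cite{Ka} and \cite{Am}. Here the expression involves the distances to all the level sets, and the optimal constant comes from an inequality for the normals to nested convex sets.

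Section \ref{tvs} removes the Baire assumption from the qualitative theorem and identifies the spaces in which \eqref{R} remains the right condition. Section \ref{balls} contains a sharp oscillation estimate in normed spaces. The two main results are proved in Sections \ref{secbanach} and \ref{sechilbert}. The examples of Section \ref{complements} show that \eqref{main2} is optimal and that completeness cannot be weakened to the Baire property in \eqref{main1}. They also show that the best constant in \eqref{main1} valid for all Banach spaces, which we have not determined, is at least $13/6$.

\section{Dense continuity without the Baire property}\label{tvs}

In this section $X$ is any real tvs. A function is \emph{densely continuous} if its points of continuity are dense. These points form a $G_\delta$ set, so in a Baire space this means that the discontinuities are of first category.

\begin{remark}\label{convex}
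We shall use the following standard facts. If $C$ is convex, $x\in\Int C$ and $y\in\overline C$, then $[x,y)\subset\Int C$. Consequently, $\Int\overline C=\Int C$ as soon as $\Int C\neq\emptyset$.
\end{remark}

For a quasiconvex function $f$, set
\[
m:=\inf\{\alpha:\Int F_\alpha\ne\emptyset\}\in[-\infty,\infty],\qquad N:=\bigcup_{\alpha<m}\overline{F_\alpha}.
\]

\begin{theorem}\label{general}
Let $f:X\to\mathbb R$ be quasiconvex and let $A$ be its set of discontinuities. Then $\Int A=\Int N$. In particular, $f$ is densely continuous if and only if the convex set $N$ has empty interior.
\end{theorem}

\begin{proof}
If $f$ is continuous at $x\in\overline{F_\alpha}$, then $x\in\Int F_\beta$ for all $\beta>\alpha$, so that $\alpha\ge m$. Thus $N\subset A$. It remains to show that every nonempty open set $U\subset A$ lies in $N$. If $m=\infty$ then $N=X$, so let $m<\infty$.

Fix $\alpha>m$ and $x_0\in\Int F_\alpha$, and suppose that there is $x_1\in U\setminus\overline{F_\alpha}$. For $t$ near $1$, the point $x_t:=x_0+t(x_1-x_0)$ is still in $U\setminus\overline{F_\alpha}$. By Remark \ref{convex}, for each $\beta>\alpha$ at most one $t>0$ satisfies $x_t\in\partial F_\beta$. Hence some $x_t\in U$ belongs to no $\partial F_\beta$ with $\beta$ rational. Such a point is a point of continuity, which is impossible.

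Therefore $U\subset\Int\overline{F_\alpha}\subset F_\alpha$ for all $\alpha>m$. So $m$ is finite and $f\le m$ on $U$. If there were $x\in U\setminus N$, then for each $\alpha<m$ we would have $\alpha\le f\le m$ near $x$, and $f$ would be continuous at $x$. Thus $U\subset N$.
\end{proof}

\begin{corollary}\label{bairelike}
Every densely continuous quasiconvex function on $X$ satisfies \eqref{R}. The converse holds for all quasiconvex functions on $X$ if and only if $X$ is not the union of an increasing sequence of closed, convex, nowhere dense sets.
\end{corollary}

\begin{proof}
Let $f$ be densely continuous and $U:=\Int\overline{F_\alpha}\neq\emptyset$. Theorem \ref{general} gives $\alpha\ge m$. By Remark \ref{convex}, $U\subset F_\beta$ for all $\beta>\alpha$, whence $U\subset F'_\alpha$. This proves \eqref{R}.

Suppose that $f$ satisfies \eqref{R} but is not densely continuous. For $\alpha<m$, the set $F'_\alpha$ has empty interior, so $F_\alpha$ is nowhere dense. Hence $N$ is the union of an increasing sequence of closed, convex, nowhere dense sets $C_n$. Choose $u\in\Int N$ and $n_0$ with $u\in C_{n_0}$. The sets $n(C_n-u)$, $n\ge n_0$, increase and cover $X$.

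Conversely, if $X=\bigcup_nC_n$ for such a sequence, the function $f(x):=\min\{n:x\in C_n\}$ is quasiconvex and satisfies \eqref{R}, while $N=X$.
\end{proof}

The corollary contains Rabier's criterion. The locally convex spaces with the stated property are Saxon's Baire-like spaces \cite{Sa}, as one sees by replacing $C_n$ with $C_n\cap(-C_n)$.

\section{Oscillation of quasiconvex functions on balls}\label{balls}

From now on, $X\neq\{0\}$ is a real normed space and $B(x,r)$ is the open ball with center $x$ and radius $r$. Condition \eqref{R} enters our estimates through the following separation property.

\begin{lemma}\label{sep}
Let $f$ be quasiconvex and satisfy \eqref{R}. If $f(y)>\gamma$ for some $y\in B(x,s)$, there is $\varphi\in X^*$ such that $\|\varphi\|=1$ and $\sup_{z\in F_\gamma}\varphi(z-x)<s$.
\end{lemma}

\begin{proof}
If $B(x,s)\subset\overline{F_\gamma}$, then $\Int F'_\gamma\ne\emptyset$ by \eqref{R}, and Remark \ref{convex} gives $B(x,s)\subset F'_\gamma$. This contradicts $f(y)>\gamma$. So there is $y'\in B(x,s)\setminus\overline{F_\gamma}$, and it suffices to choose $\varphi$ of norm one with $\varphi\le\varphi(y')$ on $F_\gamma$.
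\end{proof}

\begin{theorem}\label{porous}
Let $f:X\to\mathbb R$ be quasiconvex and satisfy \eqref{R}, and let $n\ge1$ be an integer. Every open ball $B$ of radius $r$ contains an open ball $B'$ of radius $r/(2n-1)$ such that $\osc_{B'}f\le\frac1n\osc_Bf$. The radius $r/(2n-1)$ is optimal in every $X$.
\end{theorem}

\begin{proof}
Let $B=B(x_0,r)$, $\rho:=r/(2n-1)$ and $\varepsilon:=\frac1n\osc_Bf$, which we may assume finite. Suppose that the conclusion fails. Let $k\le n-1$ and $\|x_k-x_0\|\le2k\rho$, so that $B(x_k,\rho)\subset B$, and let $a_k$ be the infimum of $f$ on $B(x_k,\rho)$. There are $y_k\in B(x_k,\rho)$ and $\gamma$ with $f(y_k)>\gamma>a_k+\varepsilon$.

Lemma \ref{sep} gives $\varphi$ of norm one and $\rho'<\rho$ such that $\varphi(\cdot-x_k)\le\rho'$ on $F_\gamma$. Choose a unit vector $u$ with $2\rho\varphi(u)\ge\rho+\rho'$ and set $x_{k+1}:=x_k+2\rho u$. Then $B(x_{k+1},\rho)$ misses $F_\gamma$, so $a_{k+1}>a_k+\varepsilon$. By induction, $f(y_{n-1})>a_0+n\varepsilon$, which contradicts the definition of $\varepsilon$.

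Optimality is trivial if $n=1$. If $n\ge2$, let $f(x)$ count those of the numbers $\rho,3\rho,\dots,(2n-3)\rho$ that are smaller than $\|x\|$. Then $f$ is lower semicontinuous and quasiconvex, with $\osc f=n-1$. Its oscillation is at least $1$ on every ball of radius greater than $\rho$ contained in $B(0,r)$.
\end{proof}

Applied to $\arctan f$, the theorem shows that under \eqref{R} the discontinuities of $f$ form a $\sigma$-porous set in every normed space. Iterating it loses a constant factor at each step, so a Lipschitz estimate requires another argument.

\section{Points of Lipschitz continuity in Banach spaces}\label{secbanach}

We begin with a situation in which the desired point lies on a given ray.

\begin{lemma}\label{ray}
Let $g:X\to[0,K]$ be quasiconvex. Suppose that $\alpha>0$ and $v\in X$ satisfy
\begin{enumerate}
\item[(a)] $g(y)\le\max\{\alpha,\|y\|/2\}$ for all $y\in X$;
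\item[(b)] $g\ge\alpha$ on $B(bv,b)$ for all $b\ge\alpha$.
\end{enumerate}
Then there is $b\in[\alpha,K]$ such that $|g(y)-b|\le\|y-bv\|$ for all $y\in X$.
\end{lemma}

\begin{proof}
The set
\[
S:=\{b\ge\alpha:\ g(z)\ge b-\|z-bv\|\text{ for all }z\in X\}
\]
is closed and contained in $[\alpha,K]$. It contains $\alpha$, by (b) and because $g\ge0$. Let $b:=\max S$. We must show that $g(y)\le b+\|y-bv\|$ for all $y$.

Otherwise there are $y$ and $\delta$ with $\|y-bv\|<\delta$ and $g(y)>b':=b+\delta$. Since $b'\notin S$, some point $z=b'v+w$ satisfies
\[
g(z)<\gamma:=b'-\|w\|.
\]
Then $\gamma>0$, so $z\in B(b'v,b')$, and (b) yields $\gamma>\alpha$. For $p\in X$, put
\[
q(p):=\frac b{b'}z+\frac\delta{b'}p=bv+\frac{bw+\delta p}{b'}.
\]
By quasiconvexity, $g(q(p))\le\max\{g(z),g(p)\}$.

If $\|w\|\le\delta$, take $p:=(b'(y-bv)-bw)/\delta$. Then $q(p)=y$ and $\|p\|\le b'+b\le2b'$, so $g(p)\le b'$ by (a). Hence $g(y)\le b'$, a contradiction.

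If $\|w\|>\delta$, then $\gamma<b$. Take $p:=-\gamma w/\|w\|$. By (a), $g(p)<\gamma$, and so $g(q(p))<\gamma$. On the other hand, $b\|w\|-\delta\gamma=b'(b-\gamma)$, which means that $\|q(p)-bv\|=b-\gamma$. Since $b\in S$, we get $g(q(p))\ge\gamma$, again a contradiction.
\end{proof}

A general function can be brought to this form by collapsing a short interval of its values.

\begin{lemma}\label{step}
Let $f$ be a bounded quasiconvex function satisfying \eqref{R}, and let $B$ be an open ball of radius $r>3\osc f$. For every sufficiently small $\sigma>0$ there is $x$ such that $\overline{B(x,\sigma)}\subset B$ and one of the following holds:
\begin{enumerate}
\item[(i)] $x\in\Lambda_1(f)$;
\item[(ii)] for some closed interval $I$ of length $\sigma/8$,
\[
\|y-x\|\ge\sigma+\dist(f(y),I)\quad\text{whenever }f(y)\notin I.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that $B=B(0,r)$ and put $M:=\osc f$, $\tau:=\sqrt\sigma$. Let $\sigma<1$ be so small that
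\begin{equation}\label{small}
(3+3\tau)(M+\tau+\sigma)+\sigma<r.
\end{equation}
After adding a constant, $\tau\le f\le M+\tau$. Set
\[
\alpha:=\sup\{f(y):\|y\|<2f(y)+2\sigma\},\qquad I:=[\alpha-\sigma/8,\alpha].
\]
Since $y=0$ is admissible in the supremum, $\alpha\ge\tau$. Define
\[
g(y):=\begin{cases}f(y)-\sigma&\text{if }f(y)<\alpha-\sigma/8,\\ \alpha&\text{if }f(y)\in I,\\ f(y)+\sigma&\text{if }f(y)>\alpha.\end{cases}
\]
As a nondecreasing function of $f$, the function $g$ is quasiconvex, and $0\le g\le M+\tau+\sigma$. If $f(y)>\alpha$, the definition of $\alpha$ gives $\|y\|\ge2g(y)$. Thus (a) of Lemma \ref{ray} holds.

The definition of $\alpha$ also provides a point of $B(0,2\alpha+2\sigma)$ at which $f>\alpha-\sigma/8$. By Lemma \ref{sep}, there is $\varphi$ of norm one such that $\varphi<2\alpha+2\sigma$ on $F_{\alpha-\sigma/8}=\{g<\alpha\}$. Choose $v$ with $\|v\|\le3+3\tau$ and $\varphi(v)\ge3+2\tau$. If $b\ge\alpha$ and $z\in B(bv,b)$, then
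\[
\varphi(z)\ge(2+2\tau)b\ge2\alpha+2\sigma,
\]
so that (b) holds as well.

Let $b$ be given by Lemma \ref{ray} and set $x:=bv$. Then $g(x)=b$, $x\in\Lambda_1(g)$ and, by \eqref{small}, $\overline{B(x,\sigma)}\subset B$.

Suppose that $b>\alpha$, so that $f(x)>\alpha$. We have $g-f\le\sigma$ everywhere, with equality on $\{f>\alpha\}$. Hence $f(x)-f(y)\le g(x)-g(y)$ for all $y$, with equality if $f(y)\ge f(x)$. This gives (i).

If $b=\alpha$ and $f(y)\notin I$, then $\|y-x\|\ge|g(y)-\alpha|=\sigma+|f(y)-\alpha|$. This gives (ii).
\end{proof}

In a Banach space, \eqref{R} is equivalent to dense continuity (Corollary \ref{bairelike}). It therefore passes from $f$ to $h\circ f$ whenever $h$ is continuous and nondecreasing. In particular, it is inherited by the truncation $\min\{\max\{f,a\},b\}$ of $f$ to an interval $[a,b]$.

\begin{theorem}\label{banach}
Let $X$ be a Banach space and let $f:X\to\mathbb R$ be a bounded quasiconvex function satisfying \eqref{R}. If $L>0$, every open ball of radius $r>3\osc f/L$ contains a point $x$ such that
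\[
|f(y)-f(x)|\le L\|y-x\|\quad\text{for all }y\in X.
\]
\end{theorem}

\begin{proof}
Dividing $f$ by $L$, we assume that $L=1$. Let $f_0:=f$ and let $B_0$ be the given ball. Suppose that $f_k$ satisfies \eqref{R} and that $B_k$ has radius greater than $3\osc f_k$. Apply Lemma \ref{step} with some $\sigma_k\le2^{-k}$ to obtain a point $x_k$. If (i) holds, stop. Otherwise, let $I_k$ be the interval in (ii), let $f_{k+1}$ be the truncation of $f_k$ to $I_k$, and set $B_{k+1}:=B(x_k,\sigma_k/2)$. Then $\overline{B_{k+1}}\subset B_k$, and the construction can continue because $\sigma_k/2>3\sigma_k/8$.

If the process stops at stage $n$, let $x:=x_n$. If it never stops, let $x$ be the common point of the balls $B_k$, which exists by completeness. In both cases $x\in B_0$. At each nonterminal stage $k$ we have $\|x-x_k\|<\sigma_k/2$, so (ii) forces $f_k(x)\in I_k$. Hence $f_k(x)=f(x)$ at all stages.

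Let $y\in X$. Suppose first that $f_k(y)\notin I_k$ at some nonterminal stage, and take the least such $k$. Then $f_k(y)=f(y)$ and
\[
|f(y)-f(x)|\le\dist(f_k(y),I_k)+\tfrac18\sigma_k\le\|y-x_k\|-\tfrac78\sigma_k\le\|y-x\|.
\]
If there is no such stage, then $f_k(y)=f(y)$ at all stages. When the process stops at $n$, the estimate follows from $x\in\Lambda_1(f_n)$. When it does not stop, $|f(y)-f(x)|\le\sigma_k/8$ for all $k$, and so $f(y)=f(x)$.
\end{proof}

\begin{corollary}\label{equiv}
For a quasiconvex function $f:X\to\mathbb R$ on a Banach space, the following statements are equivalent:
\begin{enumerate}
\item[(i)] The discontinuities of $f$ form a set of first category.
\item[(ii)] $f$ satisfies \eqref{R}.
\item[(iii)] For every bounded, continuous, nondecreasing $h:\mathbb R\to\mathbb R$ and every $L>0$, the set $\Lambda_L(h\circ f)$ meets every open ball of radius greater than $3\osc(h\circ f)/L$.
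\item[(iv)] $\limsup_{y\to x}|f(y)-f(x)|/\|y-x\|<\infty$ for all $x$ in a dense subset of $X$.
\end{enumerate}
\end{corollary}

\begin{proof}
Corollary \ref{bairelike} gives (i) $\Rightarrow$ (ii), and Theorem \ref{banach} gives (ii) $\Rightarrow$ (iii). Taking $h=\arctan$ and arbitrarily large $L$ in (iii) yields (iv). Finally, (iv) implies dense continuity and hence (i).
\end{proof}

Truncation also gives a local statement. If $f$ satisfies \eqref{R} and is bounded on an open ball $B$ of radius $r$, and if $L>3\osc_Bf/r$, then some $x\in B$ satisfies $|f(y)-f(x)|\le L\|y-x\|$ for all $y\in B$.

\section{Common points of Lipschitz continuity in Hilbert spaces}\label{sechilbert}

In this section $X$ is a real Hilbert space. The next lemma will be applied to the normals to a nested family of convex sets.

\begin{lemma}\label{normals}
Let $d:(0,T]\to[0,\infty)$ be nondecreasing and let $s\mapsto n_s$ be a strongly measurable map from $(0,T]$ to the unit sphere of $X$. Suppose that
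\begin{align}
\Big\|\int_0^Tn_s\,ds\Big\|^2&\le\int_0^Td(s)\,ds,\label{n1}\\
\Big\|\int_t^T(n_s-n_t)\,ds\Big\|^2&\le\int_t^T(d(s)-d(t))\,ds\qquad(0<t<T).\label{n2}
\end{align}
Then $d(T)\ge T$.
\end{lemma}

\begin{proof}
Put $Q(t):=\int_t^T\|n_s-n_t\|^2ds$. Expanding the squares shows that, for $0\le t<T$ and $e\in X$,
\begin{equation}\label{variance}
(T-t)\int_t^T\|n_s-e\|^2ds=\Big\|\int_t^T(n_s-e)\,ds\Big\|^2+\int_t^TQ(s)\,ds.
\end{equation}
Let $H:=Q+d$ and $G(t):=\frac1{T-t}\int_t^TH(s)\,ds$. By \eqref{variance} with $e=n_t$ and by \eqref{n2}, $H\le G$ on $(0,T)$. The function $G$ is locally absolutely continuous on $[0,T)$ and $G'=(G-H)/(T-t)\ge0$ a.e., so $G$ is nondecreasing. Since $H(s)\le4(T-s)+d(T)$, letting $t\to T$ gives $G(0)\le d(T)$.

Now \eqref{variance} with $t=0$ and $e=0$, together with \eqref{n1}, yields
\[
T^2\le\int_0^T(d+Q)\,ds=TG(0)\le Td(T).\qedhere
\]
\end{proof}

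We shall use Stegall's variational principle \cite{St} in the following form. If $\Theta$ is continuous and bounded on a closed ball of a Hilbert space, there are vectors $p$ of arbitrarily small norm such that $\Theta+\langle p,\cdot\rangle$ attains its maximum on that ball.

\begin{theorem}\label{hilbert}
Let $(f_i)$ be a finite or countable family of bounded quasiconvex functions on the Hilbert space $X$, each satisfying \eqref{R}, and let $L_i>0$. Every open ball of radius $r>2\sum_i\osc f_i/L_i$ contains a point $x$ such that
\[
|f_i(y)-f_i(x)|\le L_i\|y-x\|\quad\text{for all }y\in X\text{ and all }i.
\]
\end{theorem}

\begin{proof}
We may assume that the ball is centered at $0$, that $L_i=1$ and that $\inf f_i=0$. Put $M_i:=\sup f_i$ and $\kappa:=2\sum_iM_i<r$. The sets $F^i_\alpha:=\{f_i<\alpha\}$ are nonempty for $\alpha>0$.

\emph{Step 1: Choice of $x$.} Define
\[
\Phi(z):=2\sum_i\int_0^{M_i}\big(\dist(z,F^i_\alpha)-\dist(0,F^i_\alpha)\big)\,d\alpha.
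\]
Each integrand is a difference of monotone functions of $\alpha$ and has absolute value at most $\|z\|$. Thus $\Phi$ is well defined, convex and $\kappa$-Lipschitz, with $\Phi(0)=0$.

By Stegall's principle, there is $p$ with $\|p\|<r-\kappa$ such that $\Phi(z)+\langle p,z\rangle-\frac12\|z\|^2$ attains its maximum over $\{\|z\|\le2r\}$ at some point $x$. This function vanishes at $0$ and is negative when $\|z\|\ge2r$, so the maximum is global. In other words,
\begin{equation}\label{touch}
\Phi(x+h)\le\Phi(x)+\langle x-p,h\rangle+\tfrac12\|h\|^2\qquad(h\in X).
\end{equation}
It follows that $x-p$ is the only subgradient of $\Phi$ at $x$. In particular, $\|x\|\le\kappa+\|p\|<r$.

Fix $i$ and drop it from the notation. If $J\subset(0,M)$ is an interval on which $\alpha\mapsto\dist(x,F_\alpha)$ is bounded, set
\[
\Psi_J(z):=2\int_J\dist(z,F_\alpha)\,d\alpha.
\]
Both $\Psi_J$ and $\Phi-\Psi_J$ are convex and Lipschitz. If $\xi$ and $\zeta$ are subgradients of these two functions at $x$, then $\xi+\zeta=x-p$. Subtracting the subgradient inequality for $\zeta$ from \eqref{touch}, we obtain
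\begin{equation}\label{part}
\Psi_J(x+h)\le\Psi_J(x)+\langle\xi,h\rangle+\tfrac12\|h\|^2\qquad(h\in X,\ \xi\in\partial\Psi_J(x)).
\end{equation}
Let $a:=\inf\{\alpha>0:x\in\overline{F_\alpha}\}$, so that $0\le a\le f(x)$.

\emph{Step 2: $f(y)\le a+\|y-x\|$ for all $y$.} Suppose that $a<\gamma<f(y)$ and $s>\|y-x\|$, and put $\delta:=\gamma-a$. By Lemma \ref{sep}, there is a unit vector $u$ such that $\langle z-x,u\rangle<s$ for all $z\in F_\gamma$. Hence $\dist(x+2\delta u,F_\alpha)\ge2\delta-s$ for all $\alpha\in J:=(a,\gamma)$. Since $\Psi_J\ge0=\Psi_J(x)$, we may use \eqref{part} with $\xi=0$ and $h=2\delta u$. This gives
\[
2\delta(2\delta-s)\le2\delta^2,
\]
that is, $\delta\le s$. The claim follows. Taking $y=x$ shows that $f(x)=a$.

\emph{Step 3: $f(y)\ge a-\|y-x\|$ for all $y$.} For $0<s<a$, let $P_s$ be the point of $\overline{F_{a-s}}$ nearest to $x$, and set
\[
d(s):=\|x-P_s\|>0,\qquad n_s:=(x-P_s)/d(s).
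\]
The function $d$ is nondecreasing. If $0<t\le s<a$, then $\overline{F_{a-s}}\subset\overline{F_{a-t}}\subset\{z:\langle z-P_t,n_t\rangle\le0\}$. Therefore
\begin{equation}\label{minor}
\dist(x+h,F_{a-s})\ge d(t)+\langle n_t,h\rangle\qquad(h\in X),
\end{equation}
and also $\|P_s-P_t\|^2\le d(s)^2-d(t)^2$. The latter inequality shows that $s\mapsto n_s$ is continuous outside a countable set, hence strongly measurable.

Fix $0\le t<T<a$ and let $J:=(a-T,a-t)$. Inequality \eqref{minor} with equal indices says that $n_s$ is a subgradient of $\dist(\cdot,F_{a-s})$ at $x$. Thus $2\int_t^Tn_s\,ds\in\partial\Psi_J(x)$, and \eqref{part} becomes
\begin{equation}\label{upper}
\Psi_J(x+h)\le2\int_t^T\big(d(s)+\langle n_s,h\rangle\big)\,ds+\tfrac12\|h\|^2.
\end{equation}
When $t=0$, we use $\Psi_J\ge0$ and take $h=-2\int_0^Tn_s\,ds$ to obtain \eqref{n1}. When $t>0$, \eqref{minor} bounds the left side of \eqref{upper} from below by $2(T-t)(d(t)+\langle n_t,h\rangle)$, and the choice $h=-2\int_t^T(n_s-n_t)\,ds$ gives \eqref{n2}.

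By Lemma \ref{normals}, $d(T)\ge T$ for all $T\in(0,a)$. If now $f(y)<a$ and $0<T<a-f(y)$, then $y\in F_{a-T}$ and so $\|y-x\|\ge T$. Letting $T\to a-f(y)$ completes the proof.
\end{proof}

For functions with two values, the theorem is a plank theorem in which hyperplanes are replaced by boundaries of convex sets.

\begin{corollary}
Let $(C_i)$ be a finite or countable family of closed convex subsets of $X$ and let $w_i>0$. If the sets $\{x:\dist(x,\partial C_i)<w_i\}$ cover an open ball of radius $r$, then $2\sum_iw_i\ge r$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{hilbert} with $f_i:=w_i\chi_{X\setminus C_i}$ and $L_i=1$. If $x\in\Lambda_1(f_i)$, then $f_i$ is constant on $B(x,w_i)$, so this ball misses $\partial C_i$.
\end{proof}

\section{Complements}\label{complements}

The first example shows that the bound of Theorem \ref{hilbert} cannot be lowered in any space, even for a single function.

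\begin{example}
Let $M_i,L_i>0$ be given, with $w_i:=M_i/L_i$ summable, and let $0<\lambda<1$. Put $W_0:=0$, $W_i:=w_1+\dots+w_i$ and $\rho_i:=\lambda(W_{i-1}+W_i)$. Let $f_i(x):=0$ if $\|x\|\le\rho_i$ and $f_i(x):=M_i$ otherwise. These functions are quasiconvex and lower semicontinuous. If $x\in\Lambda_{L_i}(f_i)$, then $|\,\|x\|-\rho_i|\ge w_i$, so that $\|x\|\notin[2\lambda W_{i-1},2\lambda W_i]$. Hence $\bigcap_i\Lambda_{L_i}(f_i)$ misses $B(0,2\lambda\sum_iw_i)$.
\end{example}

The Hilbert space constant $2$ is not valid in all Banach spaces.

\begin{example}
Give $\mathbb R^2$ the norm $|z_1|+|z_2|$ and set
\[
C_2:=\{z:\tfrac23|z_1|+|z_2|\le7\},\qquad C_1:=\{z\in C_2:|z_1|\le3\}.
\]
Let $f$ equal $0$ on $C_1$, $3$ on $C_2\setminus C_1$ and $6$ elsewhere. We claim that $\|z\|\ge13$ whenever $z\in\Lambda_L(f)$ and $L<1$. By symmetry, assume that $z_1,z_2\ge0$.

Comparison with $(3+\eta,z_2)$ for small $\eta>0$ rules out $z\in C_1$. If $z\in C_2\setminus C_1$, comparison with $(3,z_2)\in C_1$ gives $z_1>6$. But then $z+(0,3)\notin C_2$, which contradicts $L<1$. So $z\notin C_2$.

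If $z_2\ge5$, then $z$ dominates coordinatewise a point $y$ of the segment $[(0,7),(3,5)]\subset C_1$, and $\|z\|=\|y\|+\|z-y\|\ge7+6$. If $z_2<5$, then $z_1>3$, and comparison with $(3,z_2)\in C_1$ gives $z_1>9$. Then $z$ dominates a point $y$ of $[(9,1),(\frac{21}2,0)]\subset C_2$, and $\|z\|=\|y\|+\|z-y\|\ge10+3$.

Since $\osc f=6$, the constant $3$ in Theorem \ref{banach} cannot be replaced by any number smaller than $13/6$.
\end{example}

Finally, the Baire property suffices for continuity on a residual set, but not for a single point of Lipschitz continuity. The function below is of a type already considered in \cite{Ra1}.

\begin{example}
Let $E_n\subset\ell^2$ be the span of the first $n$ unit vectors and let $\pi_n$ be the orthogonal projection onto $E_n$. Set $f(x):=-1/n$ if $n\ge1$ is the least index with $x\in E_n$, and $f(x):=0$ if there is none. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $Y$ be the linear space of all $x\in\ell^2$ such that $n^2\|x-\pi_nx\|$ is bounded on some member of $\mathcal U$. It contains every $E_n$ and the vector $e:=(2^{-k})_k$. The restriction $f|_Y$ is bounded, quasiconvex and lower semicontinuous, so it satisfies \eqref{R}.

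Let $x\in Y$. If $x\in\bigcup_nE_n$, then $f(x+te)=0\neq f(x)$ for all $t\ne0$. Otherwise, $|f(\pi_nx)-f(x)|\ge1/n$ for all $n$, while $\|\pi_nx-x\|=O(n^{-2})$ along a subsequence. Thus $\Lambda_L(f|_Y)=\emptyset$ for every $L$.

To see that $Y$ is a Baire space, let $O_1\supset O_2\supset\cdots$ be dense open subsets of $\ell^2$. Put $B_{-1}=B_0:=\ell^2$ and choose $n_1$ and $c_1\in E_{n_1}\cap O_1$. For $k=1,2,\dots$, first choose $n_{k+1}>n_k$ and
\[
c_{k+1}\in E_{n_{k+1}}\cap O_{k+1}\cap\Int B_{k-1},
\]
and then a closed ball $B_k\subset O_k\cap B_{k-2}$ with center $c_k$ and positive radius at most $n_{k+1}^{-2}$. The balls of odd index shrink to a point of $\bigcap_kO_k$, and so do those of even index. If $n_k\le n<n_{k+1}$, every $x\in B_k$ satisfies $n^2\|x-\pi_nx\|\le1$. The ultrafilter contains the union of the intervals $[n_k,n_{k+1})$ either over the odd $k$ or over the even $k$, so one of the two limit points belongs to $Y$.

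Hence $Y$ is of second category in $\ell^2$, and therefore in itself. Being a tvs, it is a Baire space.
\end{example}

\begin{thebibliography}{99}
\bibitem{Am} G. Ambrus, \emph{A generalization of Bang's lemma}, Proc. Amer. Math. Soc. 151 (2023), 1277--1284.
\bibitem{Ball} K. Ball, \emph{The plank problem for symmetric bodies}, Invent. Math. 104 (1991), 535--543.
\bibitem{Bang} T. Bang, \emph{A solution of the ``plank problem''}, Proc. Amer. Math. Soc. 2 (1951), 990--993.
\bibitem{BW} J. M. Borwein and X. Wang, \emph{Cone-monotone functions: differentiability and continuity}, Canad. J. Math. 57 (2005), 961--982.
\bibitem{Cr} J.-P. Crouzeix, \emph{Some differentiability properties of quasiconvex functions on $\mathbb R^n$}, in: Optimization and Optimal Control, Lecture Notes in Control and Inform. Sci. 30, Springer, 1981, 9--20.
\bibitem{Ek} I. Ekeland, \emph{On the variational principle}, J. Math. Anal. Appl. 47 (1974), 324--353.
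\bibitem{Ka} V. Kadets, \emph{Coverings by convex bodies and inscribed balls}, Proc. Amer. Math. Soc. 133 (2005), 1491--1495.
\bibitem{Ra1} P. J. Rabier, \emph{Points of continuity of quasiconvex functions on topological vector spaces}, J. Convex Anal. 20 (2013), 701--721; arXiv:1206.5775.
\bibitem{Ra2} P. J. Rabier, \emph{Differentiability of quasiconvex functions on separable Banach spaces}, Israel J. Math. 207 (2015), 11--51; arXiv:1301.2852.
\bibitem{Sa} S. A. Saxon, \emph{Nuclear and product spaces, Baire-like spaces, and the strongest locally convex topology}, Math. Ann. 197 (1972), 87--106.
\bibitem{St} C. Stegall, \emph{Optimization of functions on certain subsets of Banach spaces}, Math. Ann. 236 (1978), 171--176.
\bibitem{TZ} J. Ti\v{s}er and L. Zaj\'{\i}\v{c}ek, \emph{A criterion of $\Gamma$-nullness and differentiability of convex and quasiconvex functions}, Studia Math. 227 (2015), 149--164.
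\bibitem{Za} L. Zaj\'{\i}\v{c}ek, \emph{Remarks on Fr\'echet differentiability of pointwise Lipschitz, cone-monotone and quasiconvex functions}, Comment. Math. Univ. Carolin. 55 (2014), 203--213.
\end{thebibliography}
\end{document}
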